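# Fundamental Limits of Safety-Critical Control through Black-Box Velocity Trackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order safety filters send velocity commands to a tracking controller that the designer can neither inspect nor change. This paper studies what can be guaranteed through such an interface. We take the worst case over all trackers that start at rest and whose velocity error is bounded by a residual $\iota$ plus an envelope $\varphi$ convolved with the variation of the command. For every nonincreasing envelope, we determine up to absolute constants the clearance needed to traverse a long straight corridor in a given time, provided this time is long relative to the tracker's settling. As a consequence, when $\iota=0$, safe navigation in a bounded connected domain can be guaranteed if and only if $\varphi$ is square integrable.

For the envelopes $\gamma e^{-\lambda t}$ with $\gamma>1$, which arise from simulation functions, we show that a double integrator with one extra scalar state is a near-optimal reduced-order model in every environment and dimension. It matches the worst-case performance of controllers that know the tracker, up to factors depending only on $\gamma$ in time and, if $\iota>0$, in margin. For these envelopes and $\iota=0$, we also give planar environments in which every memoryless, locally Lipschitz reduced-order controller is exponentially slower.

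## I. Introduction

Control barrier functions (CBFs) [1] are hard to construct for high-dimensional robots, so they are often designed on a reduced-order model (ROM) whose inputs are passed to an existing tracking controller [2], [3]. Cohen, Csomay-Shanklin, Compton, Molnar and Ames [4] formalized this practice for black-box controllers that accept joystick commands. They proved that the safety of a memoryless ROM controller $v=\kappa(y)$ carries over to the full-order model (FOM), up to an inflation of the safe set, when a simulation function [5] decays quickly enough.

That simulation function describes the loop closed by one particular $\kappa$. With a fixed tracker, every correction issued by $\kappa$ creates a new tracking error, so retuning $\kappa$ can invalidate the certificate. If we certify only the tracker, three questions arise. How well must it track for safety to be achievable at all? How much clearance and time are then unavoidable? And which ROM should be used?

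Later work has broadened the sufficient conditions through predictive margins [6], recurrent tracking functions [7], nonlinear margin functions [8], singular perturbations [9] and categorical composition [10]. Nonexponential decay is allowed in [8], but there the interface keeps the simulation function decreasing for all inputs, so commands do not re-excite the error. Planner-tracker methods compute optimal error bounds for a known FOM and a chosen ROM [11]. Closest to our constructions is dynamic tube predictive control [12], [13], in which the error tube depends on the plan. The idea of a dynamic tube is theirs. To our knowledge, none of these works identifies the weakest usable tracking property or proves that a ROM is nearly as good as every other architecture.

In this paper, we answer the three questions for velocity interfaces by proving matching upper and lower bounds. Theorem 1 shows that a long straight move of length $\ell$, in a sufficiently long time $T$, requires a clearance of order

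$$
\iota\int_0^\infty\varphi\;+\;\frac{\ell}{T}\int_T^\infty\Big(\frac1t\int_0^t\varphi\Big)^2dt .
$$

For $\iota=0$, the exact requirement in bounded domains is therefore $\varphi\in L^2$. Exponential decay is unnecessary, and so is a finite coasting distance. Theorem 2 treats exponential envelopes with $\gamma>1$ and arbitrary, possibly moving, obstacles. It shows that one explicit second-order ROM loses only constant factors in time and margin. Theorem 3 shows, for the same envelopes and $\iota=0$, that the architecture of [4] can lose exponentially in the plane.

Our lower bounds are worst-case statements over a class of systems, in the spirit of [14]. The worst-case trackers are switched systems, and additional knowledge, such as linearity and time invariance, may permit better performance. Our upper bounds borrow small and decreasing gains from low-gain integral control [15]. We have not optimized the constants.

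## II. Preliminaries and Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(p,R)$ for a closed ball, and $*$ for convolution on $[0,\infty)$. We set $0\cdot\infty=0$. A *command* is a right-continuous function $v:[0,\infty)\to\mathbb R^n$ of bounded variation on bounded intervals, extended by zero to $t<0$. Its variation measure $|dv|$ includes any jump at $t=0$. An *envelope* is a nonincreasing function $\varphi:[0,\infty)\to[0,\infty)$ that is not almost everywhere zero.

**Trackers:** Fix an envelope $\varphi$, a residual $\iota\ge0$ and an initial position $y_0\in\mathbb R^n$.

**Definition 1.** A command $v$ and a locally absolutely continuous path $y$ with $y(0)=y_0$ form an *admissible pair* if, for almost every $t$,

$$
|\dot y(t)-v(t)|\le w(t):=\iota+\int_{[0,t]}\varphi(t-s)\,|dv|(s). \tag{1}
$$

A *tracker* is a causal map $v\mapsto y$ all of whose input-output pairs are admissible.

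Condition (1) does not refer to any ROM controller. It holds whenever the FOM has a simulation function for constant commands, in the following sense.

**Lemma 1.** *Consider a FOM $\dot x=F(x,k(x,v))$ with locally Lipschitz $F$ and $k$, and position $y=\pi(x)$ satisfying $\dot y=\psi(x)$. Suppose that a continuous function $U(x,v)\ge0$ satisfies*

$$
|\psi(x)-v|\le \iota+U(x,v),\qquad |U(x,v)-U(x,v')|\le\gamma|v-v'|,
$$

*and that $U(x(t),v)\le e^{-\lambda t}U(x(0),v)$ along all solutions with constant $v$. If $U(x_0,0)=0$, then every solution from $x_0$ satisfies (1) with $\varphi(t)=\gamma e^{-\lambda t}$.*

*Proof.* For a piecewise constant command, $U$ decays at rate $\lambda$ between jumps and grows by at most $\gamma$ times the size of each jump. Hence

$$
U(x(t),v(t))\le\gamma\int_{[0,t]}e^{-\lambda(t-s)}|dv|(s).
$$

Given a general command, sample and hold it on a partition of $[0,t]$ of mesh $\epsilon$. This increases the right side by a factor of at most $e^{\lambda\epsilon}$. As $\epsilon\to0$, the sampled commands converge boundedly and almost everywhere, so the solutions converge and the inequality passes to the limit. ∎

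For comparison with [4], suppose that $V(x,v)\ge|\psi(x)-v|^2$ and $\dot V\le-2\lambda(V-\iota^2)$ for each constant $v$. These are the conditions of [4, Def. 1] for $\kappa\equiv v$, with renamed constants. If $\sqrt V$ is $\gamma$-Lipschitz in $v$, then $U=\max\{\sqrt V-\iota,0\}$ has the properties in Lemma 1.

**Example 1.** A linear time-invariant tracker whose step-response error is bounded by $\varphi$ satisfies (1) with $\iota=0$, by superposition. An idealized hopping robot that adopts the current command at each touchdown, with hops lasting at most $H$, has error at most $|dv|((t-H,t])$. It therefore satisfies (1) with $\varphi(t)=e^{1-t/H}$.

**Safety:** A *task* is a closed set $\mathcal O\subset[0,\infty)\times\mathbb R^n$ of forbidden times and positions. We define

$$
h(t,y):=\inf\{|y-p|:(t,p)\in\mathcal O\},
$$

and call a path *safe* if $h(t,y(t))>0$ at all times. For open sets $\mathcal G\subset\mathcal C$, the *navigation task* $(\mathcal C,\mathcal G,T)$ requires $y(t)\in\mathcal C$ for all $t$ and $y(t)\in\mathcal G$ for all $t\ge T$.

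**Definition 2.** A controller *solves* a task if every admissible pair consistent with the controller, on any interval $[0,t_1]$, is safe. A task is *impossible* if there is a single tracker for which no command produces a safe path.

Impossibility excludes every control architecture, including those that know the tracker exactly, measure its full state and plan offline. The controllers that we construct measure only $y$.

## III. Clearance Required by a Black-Box Tracker

We first allow an arbitrary envelope. Define

$$
\Phi(t):=\int_0^t\varphi,\qquad \Psi(T):=\int_T^\infty\frac{\Phi(t)^2}{t^2}\,dt,\qquad \Delta(\ell,T):=\iota\|\varphi\|_1+\frac\ell T\Psi(T).
$$

The function $\Phi$ is concave, and $\Phi(t)/t$ is nonincreasing and at least $\varphi(t)$. We also have

$$
\max\Big\{\frac{\Phi(T)^2}{T},\int_T^\infty\varphi^2\Big\}\le\Psi(T)\le\frac{2\Phi(T)^2}{T}+8\int_T^\infty\varphi^2. \tag{2}
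$$

The lower bounds follow from $\Phi(t)\ge\Phi(T)$ and $\Phi(t)\ge t\varphi(t)$. For the upper bound, write $\Phi(t)=\Phi(T)+\int_T^t\varphi$ and apply Hardy's inequality $\int_0^\infty(t^{-1}\int_0^tf)^2dt\le4\int_0^\infty f^2$ [16] to $f=\varphi\mathbf 1_{[T,\infty)}$. In particular, $\Psi$ is finite exactly when $\varphi\in L^2$.

Our first lemma gives a controller whose gain decreases as the tracker settles.

**Lemma 2.** *Let $\ell,T>0$ satisfy $\Phi(T)\le T/32$, and let $2^{12}\Delta(\ell,T)\le d<\infty$. Let $r$ have Lipschitz derivative, with $r(0)=y_0$, $\dot r(0)=0$ and $|\ddot r|\le4\ell/T^2$, and let $r$ be constant on $[T,\infty)$. Then the controller*

$$
v=\dot r-\frac{W(t)}{d}(y-r),\qquad W(t):=2\iota+64\,\frac\ell T\,\frac{\Phi(t+T)}{t+T}, \tag{3}
$$

*ensures $|y(t)-r(t)|<d$ along every admissible pair.*

*Proof.* Put $J=\ell/T$ and $g(t)=\Phi(t+T)/(t+T)$. We claim that

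$$
0\le f(s)\le\frac{M}{s+T}\ \text{ and }\ \int_0^\infty f\le M\quad\Longrightarrow\quad \varphi*f\le4Mg. \tag{4}
$$

Where $t-s\ge(t+T)/2$, we have $\varphi(t-s)\le2g(t)$. Elsewhere $s+T>(t+T)/2$, so $f(s)\le2M/(t+T)$. Each region contributes at most $2Mg(t)$ to the convolution, which proves (4).

We apply (4) to three functions:

- For $f=|\ddot r|$, we may take $M=8J$.
- For $f=|\dot g|$, we may take $M=g(0)\le1/32$, since $g$ is nonincreasing and $|\dot g(s)|\le g(s)/(s+T)$.
- For $f=g^2$, we may take $M=\Psi(T)$, since $(s+T)g(s)^2\le\Psi(s+T)$ by (2).

The command (3) is absolutely continuous with $v(0)=0$, so $w$ is continuous and $w(0)<W(0)$. Suppose that $w\le W$ on $[0,t]$, and put $\eta=y-r$. On this interval $\frac{d}{dt}|\eta|\le W(1-|\eta|/d)$. Hence $|\eta|<d$ and $|\dot\eta|\le2W$, and

$$
|\dot v|\le|\ddot r|+|\dot W|+\frac{2W^2}{d}\le|\ddot r|+64J|\dot g|+\frac{16\iota^2}{d}+\frac{2^{14}J^2g^2}{d}.
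$$

Convolving with $\varphi$ and using $d\ge2^{12}\Delta$ gives

$$
w(t)\le\iota+\frac{16\iota^2\|\varphi\|_1}{d}+\Big(32+8+\frac{2^{16}J\Psi(T)}{d}\Big)Jg(t)\le2\iota+56Jg(t)<W(t).
$$

Thus $w$ never reaches $W$, and $|\eta|<d$ at all times. ∎

For the converse, we use a tracker that drifts from side to side. Each drift forces a correction, and each correction enlarges the later drifts. Fix a unit vector $\nu$ and a width $D>0$, and define

$$
\dot y=v+(-1)^{\lfloor\theta(t)/(2D)\rfloor}\,w(t)\,\nu,\qquad \theta(t):=\int_0^tw. \tag{5}
$$

**Lemma 3.** *Suppose that a command keeps $\nu\cdot y(t)$ in an interval of length $D$ for all $t\ge0$ under (5). Let $A(t):=|dv|([0,t])$. If $T>0$ and $\Phi(T)\le T$, then*

$$
\iota\|\varphi\|_1\le56D,\qquad A(T)\Psi(T)\le496D.
$$

*Proof.* Let $t_k\in[0,\infty]$ be the first time at which $\theta=2Dk$, and let $I_k=[t_k,t_{k+1})$. Since $w$ is locally bounded, these intervals cover $[0,\infty)$. If $t_{k+1}<\infty$, the drift over $I_k$ is $(-1)^k2D$, while the net displacement along $\nu$ is at most $D$ in size. Hence there is $s_k\in I_k$ with

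$$
(-1)^k\,\nu\cdot v(s_k)\le-D/|I_k|. \tag{6}
$$

If $\theta(t)\ge2D$, then $K=\lfloor\theta(t)/(2D)\rfloor\ge\theta(t)/(4D)$ intervals are complete by time $t$. The alternating signs in (6) and the Cauchy–Schwarz inequality give

$$
A(t)\ge\sum_{k<K}\frac{D}{|I_k|}\ge\frac{DK^2}{t}\ge\frac{\theta(t)^2}{16Dt}\qquad\text{whenever }\theta(t)\ge2D. \tag{7}
$$

*Step 1: large early variation forces blow-up.* We use an iteration of De Giorgi type. Put $T_j=(3-2^{1-j})T$ and $a_j=A(T_j)\Phi(T)^2/(DT)$. By Fubini's theorem, concavity of $\Phi$, and $\Phi(T)\le T$,

$$
\theta(T_{j+1})\ge A(T_j)\Phi(2^{-j}T)\ge2^{-j}A(T_j)\Phi(T)\ge2^{-j}a_jD.
$$

If $a_j\ge192\cdot4^j$, then (7) applies at $T_{j+1}\le3T$ and gives

$$
a_{j+1}\ge4^{-j}a_j^2/48\ge192\cdot4^{j+1}.
$$

Thus $a_0\ge192$ would imply $A(3T)=\infty$. We conclude that

$$
A(T)\,\Phi(T)^2/T<192D. \tag{8}
$$

*Step 2: the residual.* Suppose that $\iota>0$. Since $\theta(t)\ge\iota t$, (7) gives $A(t)\ge\iota^2t/(16D)$ for large $t$. Inequality (8) holds with any $t\ge T$ in place of $T$, because $\Phi(t)\le t$. Hence $\iota^2\Phi(t)^2<3072D^2$, and letting $t\to\infty$ proves the first claim.

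*Step 3: the tail.* We may assume that $A(T)>0$. Monotonicity of $\varphi$ gives

$$
w(t)\ge A(s)\varphi(t)\qquad(t\ge s). \tag{9}
$$

Let $p$ be the first index with $t_p\ge T$. The interval $[T,t_{p+2})$ meets at most three of the $I_k$, and $\varphi\le1$ on it. By (9),

$$
A(T)\int_T^{t_{p+2}}\varphi^2\le6D.
$$

Now let $k\ge p$ with $t_{k+2}<\infty$, and write $A_k=A(t_k)$. From (6) we have $A_{k+2}-A_k\ge D/|I_k|$. Integrating (9) over $I_k$ and over $I_{k+2}$ gives

$$
\varphi(t_{k+1})\le\frac{2D}{A_k|I_k|}\le\frac{2(A_{k+2}-A_k)}{A_k},\qquad \int_{I_{k+2}}\varphi\le\frac{2D}{A_{k+2}}.
$$

The second bound also holds if $I_{k+2}$ is unbounded. Multiplying the two bounds, we obtain

$$
\int_{I_{k+2}}\varphi^2\le4D\Big(\frac1{A_k}-\frac1{A_{k+2}}\Big).
$$

The sum over $k$ telescopes to at most $8D/A(T)$, so $A(T)\int_T^\infty\varphi^2\le14D$. Together with (2) and (8), this gives $A(T)\Psi(T)\le384D+112D$. ∎

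The two lemmas yield our first main result.

**Theorem 1.** *Let $n\ge2$ and $|y_1-y_0|=\ell$. Let $0<d\le\ell/2$, and let $T>0$ satisfy $\Phi(T)\le T/32$. Let $\mathcal C$ and $\mathcal G$ be the open $d$-neighborhoods of the segment $[y_0,y_1]$ and of $y_1$, respectively.*

*(i) If $d\ge2^{12}\Delta(\ell,T)$, then a controller of the form (3) solves $(\mathcal C,\mathcal G,T)$.*

*(ii) If $d\le2^{-12}\Delta(\ell,T)$, then $(\mathcal C,\mathcal G,T)$ is impossible.*

The constants depend on neither the envelope nor the dimension. The term $\iota\|\varphi\|_1$ is a floor on the clearance that no tuning can remove, and the other term is the cost of moving. This limits the suggestion in [4] that an unknown tracker be handled by choosing small CBF parameters. It does not contradict the theorem of [4], whose hypothesis must be checked again for each $\kappa$.

*Proof.* For (i), apply Lemma 2 to the reference that accelerates along the segment at rate $4\ell/T^2$ until $T/2$ and then decelerates at the same rate.

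For (ii), use (5) with $D=2d$ and $\nu$ orthogonal to the segment. There is no tracking error along the segment, so a successful command has $A(T)\ge(\ell-d)/T\ge\ell/(2T)$. Lemma 3 then gives $\Delta\le56D+992D=2096d<2^{12}d$, a contradiction. ∎

**Corollary 1.** *Let $n\ge1$ and $\iota=0$. Let $\mathcal C$ be bounded, open and connected, let $\mathcal G\subset\mathcal C$ be open and nonempty, and let $y_0\in\mathcal C\setminus\mathcal G$. If $\varphi\in L^2$, then a controller of the form (3) solves $(\mathcal C,\mathcal G,T)$ for every sufficiently large $T$. If $\varphi\notin L^2$, then the task is impossible for every $T>0$.*

*Proof.* Suppose that $\varphi\in L^2$. Fix a smooth path in $\mathcal C$ from $y_0$ to a point of $\mathcal G$ with zero velocity at both ends, and rescale it to duration $T$. It satisfies the conditions of Lemma 2 for some $\ell$ independent of $T$. As $T\to\infty$, both $\Phi(T)/T$ and $\Delta(\ell,T)$ tend to zero. We may therefore take $d$ smaller than the clearance of the path in $\mathcal C$ and of its endpoint in $\mathcal G$.

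Suppose that $\varphi\notin L^2$. Replace $\varphi$ by $\min\{\varphi,1\}$, which is also not in $L^2$ and defines a subclass of the trackers. Then $\Phi(T)\le T$ and $\Psi(T)=\infty$. Lemma 3 with $D=\operatorname{diam}\mathcal C$ forces $A(T)=0$ for every command that keeps $y$ in $\mathcal C$. Hence $y(T)=y_0\notin\mathcal G$. ∎

**Example 2.** Let $\iota=0$ and $\ell/d\to\infty$. For an integrable envelope, such as that of the hopper in Example 1, we have $\Psi(T)\sim\|\varphi\|_1^2/T$. The least guaranteed travel time is then of order $\|\varphi\|_1\sqrt{\ell/d}$. For $\varphi(t)=(1+t)^{-a}$ with $1/2<a<1$, it is of order $(\ell/d)^{1/(2a)}$, although the robot may coast arbitrarily far after the joystick is released. For $0\le a\le1/2$, there is a tracker under which every nonzero command eventually leaves the corridor.

## IV. Safety-Critical Control with Second-Order ROMs

We now turn to arbitrary tasks. For the rest of the paper, $\varphi(t)=\gamma e^{-\lambda t}$ with $\lambda>0$ and $\gamma>1$. We write

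$$
\tau:=\frac\gamma\lambda,\qquad L:=\frac{\ln\gamma}{\lambda},\qquad z(t):=\int_{[0,t]}e^{-\lambda(t-s)}|dv|(s),
$$

so that $w=\iota+\gamma z$ and $dz=-\lambda z\,dt+|dv|$.

**Definition 3.** The *second-order ROM* has position $r$, velocity $u$ and tube radius $\rho$, with dynamics

$$
\dot r=u,\qquad d\rho=-\frac{\rho}{8\tau}\,dt+2\tau\,|du|,\qquad r(0)=y_0,\quad \rho(0^-)=0, \tag{10}
$$

where $u$ is any command. Its *interface* to the tracker is

$$
v=u-\frac{y-r}{4\tau}. \tag{11}
$$

For smooth $u$, this is a double integrator whose acceleration inflates a tube. Jumps of $u$ are also allowed. The model is deterministic and does not depend on the environment. To compare it with other architectures, we need to know where a tracker can go regardless of future commands.

**Lemma 4.** *Let $(v,y)$ be admissible on $[0,t]$, let $\sigma\in[0,L]$, and let $p$ belong to*

$$
\mathcal R(t,\sigma):=\mathbb B\big(y(t)+\sigma v(t),\ \iota\sigma+\tau(1-e^{-\lambda\sigma})z(t)\big). \tag{12}
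$$

*Then $y$ has a Lipschitz continuation on $[t,t+\sigma]$ that ends at $p$ and is admissible with every continuation of $v$.*

*Proof.* For $s\in[0,\sigma]$, set $\dot y(t+s)=v(t)+(\iota+\gamma e^{-\lambda s}z(t))\,\xi$. A constant vector $\xi$ with $|\xi|\le1$ can be chosen so that $y(t+\sigma)=p$. Since $\varphi\ge1$ on $[0,L]$, every continuation of $v$ satisfies

$$
|\dot y(t+s)-v(t+s)|\le\iota+\gamma e^{-\lambda s}z(t)+|dv|\big((t,t+s]\big)\le w(t+s).\qquad∎
$$

Our second main result transfers safety in both directions.

**Theorem 2.** *Let $\varphi(t)=\gamma e^{-\lambda t}$ with $\gamma>1$, and define*

$$
S:=\max\Big\{16\gamma,\ \frac{2\gamma(1+2\ln\gamma)}{\gamma-1-\ln\gamma}\Big\}.
$$

*For every dimension $n$ and every task $\mathcal O$, the following hold.*

*(i) The interface (11) ensures $|y-r|\le\rho+12\tau\iota$ along every admissible pair. It therefore solves $\mathcal O$ whenever the trajectory of (10) satisfies*

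$$
h(t,r(t))>\rho(t)+12\tau\iota\qquad\text{for all }t\ge0. \tag{13}
$$

*(ii) Unless $\mathcal O$ is impossible, some trajectory of (10) satisfies*

$$
h(L+t/S,\,r(t))>\rho(t)+L\iota\qquad\text{for all }t\ge0. \tag{14}
$$

When $\iota=0$, conditions (13) and (14) differ only by a change of clock. Suppose that each tracker can perform a task under some command designed specially for it. Then a single ROM trajectory, with the feedback (11), performs the slowed task for all trackers at once. For $\gamma=2$, the slowdown is $S=32$. Beyond these constant factors, a higher-order ROM, full-state measurement and an exact FOM bring no worst-case benefit. The bound in (i) holds path by path, so $u$ may also be chosen online.

*Proof.* (i) Put $\alpha=1/(4\tau)$ and $\eta=y-r$, and let $b$ solve $\dot b=-\alpha b+w$ with $b(0)=0$. Since $|\dot\eta+\alpha\eta|\le w$, we have $|\eta|\le b$ and $|\dot\eta|\le\alpha b+w$. Hence

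$$
|dv|\le|du|+\alpha(\alpha b+w)\,dt.
$$

Let $P=b+2\tau z$. Using $w=\iota+\gamma z$, $\tau\lambda=\gamma$ and $2\tau\alpha=1/2$, we obtain

$$
\begin{aligned}
dP&=(-\alpha b+\iota-\gamma z)\,dt+2\tau|dv|\\
&\le\Big(-\frac{\alpha b}{2}-\frac{\gamma z}{2}+\frac{3\iota}{2}\Big)dt+2\tau|du|\\
&\le\Big(-\frac{P}{8\tau}+\frac{3\iota}{2}\Big)dt+2\tau|du|.
\end{aligned}
$$

Multiplying by $e^{t/(8\tau)}$ and integrating from $P(0^-)=0$ gives $|\eta|\le P\le\rho+12\tau\iota$.

(ii) We first construct a tracker. It follows $\dot y=v$ until the first time $t$ at which

$$
(t+\sigma,p)\in\mathcal O\quad\text{for some }\sigma\in[0,L]\text{ and }p\in\mathcal R(t,\sigma). \tag{15}
$$

If such times exist, there is a first one, because $v$ and $z$ are right-continuous, $[0,L]$ is compact and $\mathcal O$ is closed. At that time, the tracker selects the lexicographically least such $(\sigma,p)$ and moves to $p$ as in Lemma 4. Afterwards it resumes $\dot y=v$. This map is causal and satisfies (1).

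If $\mathcal O$ is not impossible, some command $v$ is safe for this tracker. For that command, (15) never occurs and $\dot y=v$ throughout. Taking $\sigma=L$ gives

$$
h\big(t+L,\ y(t)+Lv(t)\big)>L\iota+\frac{\gamma-1}{\lambda}z(t)\qquad\text{for all }t\ge0. \tag{16}
$$

The path $y+Lv$ may be too rough to be a trajectory of (10), so we smooth it. Let $\dot q=\lambda(v-q)$ with $q(0)=0$, and put $\hat r=y+Lq$. Then $\hat r(0)=y_0$ and

$$
v(t)-q(t)=\int_{[0,t]}e^{-\lambda(t-s)}dv(s),
$$

so that $|v-q|\le z$. Since $h$ is a distance function in its second argument, (16) yields

$$
h(t+L,\hat r(t))>L\iota+\frac{\gamma-1-\ln\gamma}{\lambda}z(t). \tag{17}
$$

The coefficient of $z$ is positive because $\gamma>1$.

The velocity of $\hat r$ is the command $\hat u=v+(\ln\gamma)(v-q)$, which satisfies

$$
|d\hat u|\le(1+\ln\gamma)|dv|+\lambda(\ln\gamma)z\,dt.
$$

Using $z(s)\le e^{\lambda(t-s)}z(t)$ for $s\le t$, we obtain

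$$
\int_{[0,t]}e^{-2\lambda(t-s)}|d\hat u|(s)\le(1+2\ln\gamma)\,z(t). \tag{18}
$$

Finally, we slow the path down, as is classical in trajectory scaling [17]. Put $r(t)=\hat r(t/S)$ and $u(t)=\hat u(t/S)/S$. Since $S/(8\tau)\ge2\lambda$, (18) and the definition of $S$ give

$$
\rho(St)=\frac{2\tau}{S}\int_{[0,t]}e^{-S(t-s)/(8\tau)}|d\hat u|(s)\le\frac{2\tau(1+2\ln\gamma)}{S}z(t)\le\frac{\gamma-1-\ln\gamma}{\lambda}z(t).
$$

Combining this with (17) proves (14). ∎

For navigation, the theorem reduces the worst-case travel time to a deterministic planning problem. Let $h_T$ be the function $h$ of the task $(\mathcal C,\mathcal G,T)$. Let $T_{\rm rom}(m)$ be the infimum of the deadlines $T$ for which some trajectory of (10) satisfies $h_T(t,r(t))>\rho(t)+m$ for all $t$.

**Corollary 2.** *Under the assumptions of Theorem 2, the controller (10)–(11) can solve $(\mathcal C,\mathcal G,T)$ for every $T>T_{\rm rom}(12\tau\iota)$. The task is impossible for every $T<T_{\rm rom}(L\iota)/S$.*

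*Proof.* The first claim follows from Theorem 2(i). Since $\mathcal G\subset\mathcal C$, we have $h_{ST}(t,\cdot)\ge h_T(L+t/S,\cdot)$. If the task is not impossible, (14) therefore gives $T_{\rm rom}(L\iota)\le ST$. ∎

**Remark 1.** Condition (13) can be enforced without offline planning. For a static environment and $\beta>0$, define

$$
B_\beta(r,u,\rho):=\min_{0\le s\le1/\beta}h(r+su)-\max\{\rho,\ 16\tau^2\beta|u|\}-12\tau\iota.
$$

Under the braking law $\dot u=-\beta u$, the segment $[r,r+u/\beta]$ shrinks and $\dot\rho=-(\rho-16\tau^2\beta|u|)/(8\tau)$. Hence $B_\beta$ does not decrease. The set $\{B_\beta>0\}$ is thus controlled invariant and satisfies (13), so it can serve in a backup safety filter [18]. We do not claim that this particular filter attains $T_{\rm rom}$.

**Remark 2.** The impossibility results do not rely on (1) being weaker than the existence of a simulation function. For $K>\lambda$, consider

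$$
\dot q=K(v-q),\qquad \dot\zeta=-\lambda\zeta+\gamma(K-\lambda)|v-q|,\qquad \dot y=q+(\iota+\zeta)\xi,
$$

with $q(0)=0$, $\zeta(0)=0$ and $|\xi|\le1$. Whatever the signal $\xi$, the function $U=\zeta+\gamma|v-q|$ satisfies the inequalities of Lemma 1. Moreover, $\iota+\zeta$ is exactly the bound (1) for the command $q$, with $\gamma$ replaced by $\gamma'=\gamma(1-\lambda/K)$. Any tracker for $\gamma'$, preceded by this lag, therefore has the above form with a causal, possibly discontinuous, signal $\xi$. Theorems 1(ii) and 2(ii) thus hold within this smaller class, with any $\gamma'\in(1,\gamma)$ in place of $\gamma$.

## V. Limits of Memoryless Reduced-Order Controllers

Theorem 2 shows that second order is enough. We now show that the memoryless single-integrator architecture is not, even when $\kappa$ is designed for one start and one goal. Like the ROMs in [4], our example is planar.

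For $D\ge10$, let $p_0=(-4D,0)$, $p_1=(4D,0)$, $p_2=(0,4D)$ and $p_3=(0,-4D)$. Consider two crossing corridors,

$$
\mathcal X:=\{|y_1|<4D,\ |y_2|<1\}\cup\{|y_1|<1,\ |y_2|<4D\},
$$

where $y_1,y_2$ now denote coordinates. Let $\mathcal C_D$ be the union of $\mathcal X$ and three rooms: the open $D$-neighborhoods of $p_0$, of the segment $[p_1,p_2]$, and of $p_3$. The robot starts at $p_0$, and the goal $\mathcal G_D$ is the room around $p_3$.

**Theorem 3.** *Let $\varphi(t)=\gamma e^{-\lambda t}$ with $\gamma>1$, and let $\iota=0$. The controller (10)–(11) can solve $(\mathcal C_D,\mathcal G_D,T)$ with $T=1200\,\tau\ln D$. If a locally Lipschitz feedback $v=\kappa(y)$ solves this task with deadline $T$, then*

$$
1+\lambda T\ge c\sqrt D,
$$

*where $c>0$ depends only on $\gamma$.*

The fast route coasts through the junction twice and crosses its own path. A planar vector field cannot do this, so it must slow down and turn.

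*Proof.* *Upper bound.* Let $r$ visit $p_0,p_1,p_2,p_3$ in order, at constant velocity on each leg, and then stop. Let each leg last $H=400\tau\ln D$. The jumps of $u$ total at most $48D/H$, so

$$
\rho\le96\tau\frac DH e^{-s/(8\tau)}<\frac D4e^{-s/(8\tau)},
$$

where $s$ is the time since the latest jump. On the middle leg, and within $D/2$ of any $p_i$, the clearance is at least $D/2>\rho$. Elsewhere the clearance is at least $1$ and $s\ge H/16$, so $\rho<1$. From time $3H$ onward, $r$ is at distance $D>\rho$ from the complement of $\mathcal G_D$. Theorem 2(i) now applies.

*Lower bound.* Suppose that $\kappa$ solves the task. Consider the perfectly tracked solution $\dot y=v=\kappa(y)$. It stays in the bounded set $\mathcal C_D$, so it exists for all time. It starts outside $\mathcal G_D$ and eventually remains inside, so it is not periodic. By uniqueness of solutions, it is injective. The continuations in Lemma 4 are admissible with $v=\kappa(y)$, and therefore

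$$
\mathcal R(t,\sigma)\subset\mathcal C_D\qquad\text{for all }t\ge0,\ \sigma\in[0,L]. \tag{19}
$$

Note also that $\mathcal C_D$ coincides with $\mathcal X$ inside $\mathbb B(0,1.8D)$.

Let $Q=[-D/2,D/2]^2$. Removing the interior of $Q$ splits $\mathcal C_D$ into a western, a southern and a northeastern part. Before time $T$, the path makes finitely many passages through $Q$ that join two different sides. If all of them joined opposite sides, the first would run from west to east and the last from north to south. These two passages would intersect, contradicting injectivity. Hence some passage joins adjacent sides.

This passage runs along a horizontal arm and a vertical arm of $\mathcal X$. It has one chord with $|\Delta y_1|=D/2-1>2>|\Delta y_2|$, and another with the coordinates exchanged. If $|v_1|\ne|v_2|$ throughout the passage, then the continuous velocity stays in one of the four open convex sectors bounded by the diagonals. Every chord would then lie in that sector, which is a contradiction. Thus $|v_1(t_*)|=|v_2(t_*)|$ at some time $t_*<T$ with $y(t_*)\in Q\cap\mathcal X$, and so $|y(t_*)|\le0.6D$.

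A line parallel to a diagonal meets $\mathcal X$ in a set of length at most $4\sqrt2<6$. By (19), the segment from $y(t_*)$ to $y(t_*)+Lv(t_*)$ lies in $\mathcal C_D$. Hence $L|v(t_*)|\le6$.

Let $t'$ be the first time after $t_*$ at which $|y|+L|v|=1.5D$. We have $t'\le T$, since $|y(T)|>3D$. The cross $\mathcal X$ contains no disc of radius $2$, so (19) with $\sigma=L$ gives $z\le2\lambda/(\gamma-1)$ on $[t_*,t']$. Since $|dv|=dz+\lambda z\,dt$, on this interval we have

$$
|v|\le\frac6L+\frac{2\lambda}{\gamma-1}(1+\lambda T).
$$

The definition of $t'$ gives $0.9D\le(T+L)\max_{[t_*,t']}|v|$. Therefore

$$
0.9D\le(\lambda T+\ln\gamma)\Big(\frac{6}{\ln\gamma}+\frac{2(1+\lambda T)}{\gamma-1}\Big),
$$

which proves the claim. ∎

**Remark 3.** A related restriction holds in every dimension. At $t=0$ we have $z(0)=|v(0)|$, so $\mathcal R(0,L)$ contains the ball of radius $(\gamma-1-\ln\gamma)|v(0)|/\lambda$ about $y_0$. In a static environment, a command issued from rest can therefore be safe for all trackers only if

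$$
|v(0)|<\frac{\lambda\,h(y_0)}{\gamma-1-\ln\gamma}.
$$

This bounds tangential as well as normal velocity. A CBF inequality that constrains only $\nabla h\cdot v$ does not enforce it for any choice of gains.

## VI. Conclusions

We established worst-case limits on safety-critical control through a velocity tracker known only by its error envelope. Without a residual error, square integrability of the envelope is necessary and sufficient for safe navigation in bounded connected domains. With or without one, a single formula gives the clearance needed for long and sufficiently slow straight moves. For exponential envelopes with $\gamma>1$, a double integrator with a scalar tube is optimal up to constant factors in time and margin in every environment, while memoryless planar controllers can be exponentially slower. These results assume a start from rest and an envelope valid for all commands. Sharp constants, nonholonomic interfaces, and a version of Theorem 2 for general envelopes remain open.
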